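# How Many Independent Frames Are Needed to Segment Moving Hyperplanes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the segmentation of trajectories that lie on or near moving hyperplanes in $\mathbb R^D$. Each trajectory belongs to one of $n$ groups, and its positions in different frames are assumed independent given the group. The hyperplanes may move arbitrarily fast, and the points may follow any distributions on the unit ball.

Suppose the groups have comparable sizes and every pair is separated above the noise level in a constant fraction of the frames. We show that $O(n^6\log n)$ frames then suffice for segmentation with any fixed error, whatever the dimension. The running time is polynomial in $n$, in $D$, and in the logarithm of the inverse separation.

We also find an exact threshold for fixed $n$. Consider a group that stays on a moving hyperplane avoided by $n-1$ otherwise arbitrary groups. It can be extracted in polynomial time from $n$ frames. From $n-1$ frames, no statistical query algorithm of polynomial cost can extract it in general.

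## 1 Introduction

Hyperplane clustering asks for the partition of a set of points in $\mathbb R^D$ among $n$ unknown hyperplanes. Vidal [1] posed a dynamic version, motivated by video segmentation. The hyperplanes move, the data are trajectories, and each trajectory stays with its own hyperplane. He observed that the information needed for segmentation can come either from many points or from many frames.

The method of [1] is a recursive form of Generalized PCA [2]. It updates a polynomial with $\binom{n+D-1}{n}$ coefficients and converges when the hyperplanes are static. For moving hyperplanes, its theorem concludes that the errors stay bounded, which does not imply a correct segmentation. The recursion of [3] works directly with the individual models, and its guarantee requires a good initialization.

Polynomial dependence on $n$ is known in several related settings. Cao, Qi and Wang [4] obtain it for static mixtures of regressions with standard Gaussian covariates. Methods for regression from batches [5, 6, 7] exploit persistent labels, and [7] even tolerates adversarial batches. They require the regression vector to be essentially fixed within a batch, and they impose moment and conditioning bounds. Multi-view moment methods [8, 9] let the frames differ, under quantitative rank conditions on the group means.

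None of these results covers hyperplanes that move freely, meet at tiny angles, and carry arbitrary distributions. In that setting, different frames cannot be pooled, and the linear change of coordinates that reveals a hyperplane in one frame is useless in the next.

In this paper we show that persistence of the labels is enough, provided that the frames are independent given the label. Let every group have probability at least $1/m$, and let $\sigma$ be the finest scale that must be resolved. We prove three results.

- **Polynomial time (Theorem 2).** From $O(m^6\log m)$ frames, with any fixed error, we distinguish all pairs of groups that are separated in a constant fraction of the frames. The cost is polynomial in $m$, $D$ and $\log(1/\sigma)$. Separation means a constant ratio between a truncated mean squared residual and the noise variance. The number of groups need not be known.
- **$n$ frames suffice (Theorem 1).** For fixed $n$, we extract in polynomial time every group that, in each of $n$ frames, lies much closer to some hyperplane than the other groups do. The other groups need not lie on hyperplanes.
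- **$n-1$ frames do not (Theorem 3).** With one frame fewer, the same task has no polynomial algorithm in the statistical query model [10]. Both of our algorithms belong to this model.

The common idea is that the conditional mean of any feature is a vector with only $n$ entries. Earlier frames can therefore supervise the current frame, unless it contributes a new direction to this $n$-dimensional space.

For $n=2$, the threshold reflects the contrast between the hardness of robust subspace recovery [11] and co-training [12]. Our algorithms adapt outlier removal [13], spectral filtering [14] and barycentric spanners [15, 16], and one uses Nesterov's rounding theorem [17]. The lower bound builds on hidden quadratures [18], their lifting by the Veronese map [19], and spherical averaging in the spirit of [20].

## 2 Estimation of a single hyperplane

In this section we fix the model and show how to learn one hyperplane from imperfect labels.

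**The data.** Trajectories are drawn independently. Each has a hidden label $J\in\{1,\dots,n\}$ with $\pi_j=P(J=j)\ge 1/m$, where $m$ is a known integer. Thus $n\le m$. Given $J$, the positions $x(1),\dots,x(T)$ are independent and lie in the unit ball of $\mathbb R^D$. Their laws may depend arbitrarily on the label and the frame. We write $E_j$ and $P_j$ for conditioning on $J=j$, and fix a known $\sigma\in(0,1]$.

Group $j$ is *$\delta$-isolated* in frame $t$ if there are a unit vector $b$ and a number $s\ge\sigma$ with

$$E_j(b^\top x(t))^2\le s^2,\qquad P_l\big(|b^\top x(t)|<s/\delta\big)\le\delta\quad\text{for all } l\ne j. \tag{1}$$

For $0<\gamma\le 1/2$, frame $t$ *$\gamma$-separates* the pair $\{j,l\}$ if, for one ordering of the pair, there are a unit vector $b$ and $s\ge\sigma$ with

$$E_j(b^\top x(t))^2\le s^2,\qquad E_l\min\{(b^\top x(t))^2,\ s^2/\gamma\}\ge 2s^2. \tag{2}$$

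The normal $b$ and the noise level $s$ are unknown and may change with $t$. For example, suppose group $j$ lies in a subspace orthogonal to $b$, and $P_l(|b^\top x(t)|\ge\rho)\ge2\gamma$. Then (2) holds with $s=\rho\sqrt\gamma$ for every $\sigma\le s$.

An *$\varepsilon$-segmentation* is a rule $F$ from trajectories to a finite set such that each group $j$ has a value $z_j$ with $P_j(F\ne z_j)\le\varepsilon$. It *distinguishes* $j$ and $l$ if $z_j\ne z_l$. Throughout, $0<\varepsilon\le1/3$.

**Queries and profiles.** A *statistical query* of tolerance $\tau$ specifies a function $h$ of a trajectory, with values in $[-1,1]$, and receives $Eh$ up to an error $\tau$. An algorithm has *cost* $Q$ if $Q$ bounds its number of queries, its inverse tolerance, and its number of real arithmetic operations and eigendecompositions. This includes the operations needed to evaluate its queries and its output rule. Averaging over $O(Q^2\log(Q/\varepsilon))$ fresh trajectories per query answers all queries validly with probability at least $1-\varepsilon$.

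The *profile* of $h$ is $[h]=(\sqrt{\pi_j}\,E_jh)_{j=1}^n\in\mathbb R^n$. If $\psi$ and $h$ depend on disjoint sets of frames, conditional independence gives

$$E[\psi h]=[\psi]^\top[h]. \tag{3}$$

**Rescaling a frame.** Fix a frame and write $x=x(t)$. For $0<\beta<1$, put

$$k_0=\lceil D\log_2(2/(\sigma\beta))\rceil,\qquad \lambda=\beta/(4k_0).$$

We maintain a weight function $r(x)\in[0,1]$ and an invertible matrix $A$, starting from $r=1$ and $A=\sqrt{\beta/(2D)}\,I$. Define

$$H(x)=A(xx^\top+\sigma^2I)A^\top,\qquad G(x)=r(x)H(x). \tag{4}$$

We always keep $r=0$ wherever $\operatorname{tr}H>1$, so that $0\preceq G\preceq rI$.

Let $\hat G$ be a symmetric estimate of $EG$ with operator norm error at most $\lambda/3$. If a unit vector $u$ satisfies $u^\top\hat Gu<\lambda$, we *stretch*. That is, we replace $A$ by $(I+uu^\top)A$, and then discard all remaining weight at points where the new $\operatorname{tr}H$ exceeds one. Between stretches, $r$ may be decreased in any way. The *mass* of a weight function is its expectation.

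**Lemma 1** *The first $k_0$ stretches discard mass at most $2\beta$ in total. If stretch number $k_0$ occurs, it leaves $r=0$ everywhere.*

*Proof.* Let $\Phi$ be $E[r\operatorname{tr}H]$ plus the mass discarded by stretches. Initially $\Phi\le\beta$. Since $(I+uu^\top)^2=I+3uu^\top$, changing $A$ increases $\Phi$ by $3u^\top(EG)u\le4\lambda$. Discarding weight where $\operatorname{tr}H>1$ cannot increase $\Phi$, and neither can decreasing $r$. Hence $\Phi\le\beta+4\lambda k_0=2\beta$.

Each stretch doubles $|\det A|$. After $k_0$ stretches, at every point,

$$\operatorname{tr}H\ge\sigma^2D|\det A|^{2/D}=\tfrac12\sigma^2\beta\,4^{k_0/D}>1.\qquad\blacksquare$$

**Learning from imperfect labels.** Let $g:\{1,\dots,n\}\to[0,1]$, and suppose that we can also query $E[g(J)h(x)]$. The procedure $\mathrm{Learn}(\kappa)$ takes $\beta=\kappa$ and repeats the following steps.

1. Obtain symmetric estimates $\hat G$ of $EG$ and $\hat G'$ of $E[g(J)G]$, with operator norm error at most $\kappa\lambda/8$.
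2. Stretch if possible.
3. Otherwise, if a unit vector $u$ has $u^\top\hat G'u\le3\kappa\,u^\top\hat Gu$, replace $r$ by $r-u^\top Gu$.
4. If neither is possible, return $f=\mathbf 1\{r\ge1/2\}$.

We abort after $k_0+2/\lambda+1$ iterations. The cost is therefore polynomial in $D$, $1/\kappa$ and $\log(2/\sigma)$, even if the answers are wrong.

**Lemma 2** *Let $j$ be $\delta$-isolated in the frame, and let $\delta\le\kappa\le1/(100m)$. Suppose $g(j)\ge1/2$ and $g(l)\le\kappa$ for all $l\ne j$. Then $\mathrm{Learn}(\kappa)$ returns $f$ with $P(f\ne\mathbf 1\{J=j\})\le26\kappa$.*

*Proof.* When no stretch is possible, $EG\succeq(\lambda/2)I$. Step 3 therefore removes mass at least $\lambda/2$, and occurs at most $2/\lambda$ times. The weight that it removes satisfies

$$E[g(J)\,u^\top Gu]\le4\kappa\,E[u^\top Gu].$$

Summing over all removals, step 3 takes mass at most $8\kappa$ from the event $J=j$. Together with Lemma 1, this gives

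$$E[(1-r)\mathbf 1\{J=j\}]\le10\kappa<\pi_j.$$

So stretch number $k_0$ never occurs, and the procedure reaches step 4.

At that point $E[g(J)G]\succeq2\kappa\,EG$. Evaluate both sides on the vector $A^{-\top}b$, with $b$ as in (1), and put $h=(b^\top x)^2+\sigma^2$. We obtain

$$2\kappa E[rh]\le E[g(J)rh]\le2s^2+\kappa E[rh].$$

Thus $E[rh]\le2s^2/\kappa$, and (1) gives $E[r\mathbf 1\{J\ne j\}]\le\delta+2\delta^2/\kappa\le3\kappa$. Hence $E|r-\mathbf 1\{J=j\}|\le13\kappa$. Thresholding at most doubles this error. ∎

## 3 Segmentation of a known number of groups from $n$ frames

We now remove the need for labels. By (3), a feature of an earlier frame lets us measure one linear functional of the profile of any feature of the current frame. We call such an earlier feature a *teacher*. Either the teachers measure everything that $\mathrm{Learn}$ needs, or one of its queries is a useful new teacher.

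**Theorem 1** *Let $n\ge2$, $T=n$ and $\delta=\varepsilon/(10^4m^4)$. Given $n,m,\sigma,\varepsilon$, a statistical query algorithm of cost*

$$\big(mD\log_2(2/\sigma)/\varepsilon\big)^{O(n^3)}$$

*returns an $\varepsilon$-segmentation. Every group that is $\delta$-isolated in all $n$ frames is distinguished from all other groups.*

*Proof.* We generate candidate classifiers, validate them, and combine those that pass.

*Generating candidates.* Let $\tau$ be the tolerance required by $\mathrm{Learn}(\delta)$. We explore a tree of guesses. On entering frame $t$, a branch holds teachers $\psi_0=1,\psi_1,\dots,\psi_{t-1}$, where $\psi_i$ is a function of frame $i$ with values in $[-1,1]$. It also holds a guess for the $n\times t$ matrix $\Psi$ of their profiles.

By (3), the orthogonal projection of $[h]$ onto the range of $\Psi$ is

$$\Psi(\Psi^\top\Psi)^{-1}\big(E[\psi_ih]\big)_{i=0}^{t-1} \tag{5}$$

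for every function $h$ of frame $t$. Also, $E[\mathbf 1\{J=j\}h]=[1]_j[h]_j$.

For each $j$, run $\mathrm{Learn}(\delta)$ in frame $t$ with $g$ the indicator of $j$. Answer its label queries by substituting (5) for $[h]$, using the guessed $\Psi$, whose first column is the guess for $[1]$. Abandon branches whose guessed matrix has dependent columns. Every returned function is a candidate.

If $t<n$, branch over all choices of a queried function as $\psi_t$, and over all guesses for $[\psi_t]$ on a grid in $[-1,1]^n$. The profile $[1]$ is guessed on the same grid at the root.

Call a branch *good* if its guesses are nearest grid points and each $[\psi_i]$, for $i\ge1$, is at distance more than $\tau/2$ from the span of the preceding profiles. On a good branch, the singular values of $\Psi$ are at most $\sqrt n$ and their product is at least $(\tau/2)^{t-1}$. The smallest is therefore at least $(\tau/(2\sqrt n))^n$. Consequently, a grid spacing and query tolerance of $(\tau/n)^{O(n)}$ make the numerical error in every simulated answer at most $\tau/2$.

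Consider a good branch entering frame $t$. If every queried profile is within $\tau/2$ of the range of $\Psi$, all simulated answers are valid. Otherwise the branch has a good extension. The second alternative is impossible for $t=n$, because $\Psi$ is then invertible.

Hence some branch has valid answers in some frame. By Lemma 2, each group $j$ that is isolated in all frames has a candidate $f_j$ with

$$P(f_j\ne\mathbf 1\{J=j\})\le26\delta. \tag{6}$$

A branch guesses at most $n^2$ grid coordinates and $n-1$ query indices, which gives the stated cost.

*Validating candidates.* Put $\kappa=26m\delta$. For each candidate $f$, choose a different frame and run $\mathrm{Learn}(\kappa)$ there with $g(i)=E_if$. Its queries can be answered because $E[g(J)h]=E[fh]$. If it returns $f'$, estimate $P(f\ne f')$ within $\kappa$, and accept $f$ if the estimate is at most $28\kappa$.

By (6), the hypotheses of Lemma 2 hold when $f=f_j$. The disagreement is then at most $26\delta+26\kappa\le27\kappa$, so $f_j$ is accepted.

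Conversely, let $f$ be any accepted candidate. Given $J=i$, the variables $f$ and $f'$ are independent, so

$$\min\{E_if,\,1-E_if\}\le P_i(f\ne f')\le29m\kappa\le\frac{\varepsilon}{10m^2}. \tag{7}$$

*Combining candidates.* Let $F$ be a tuple of at most $n$ accepted candidates. By (7), each group has a typical value of $F$, which it takes with probability at least $1-\varepsilon/(10m)$. Typical values have probability at least $0.9/m$, and all others have probability at most $0.1/m$. We can therefore count the typical values with queries.

Start from the empty tuple, and append an accepted candidate whenever doing so increases the count. This happens at most $n-1$ times. At the end, no group $j$ satisfying (6) shares its value with another group, since appending $f_j$ would then increase the count. ∎

## 4 Segmentation of an unknown number of groups in polynomial time

The previous algorithm guesses profiles, so its exponent grows with $n$. In this section we remove all guessing by using more frames, although their number still does not depend on $D$ or $\sigma$. We also replace isolation by the weaker condition (2), required only in a fraction of the frames. In the remaining frames, hyperplanes may coincide or cease to describe their groups.

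**Theorem 2** *There is an absolute constant $C$ such that the following holds whenever*

$$T\ge Cm^6\gamma^{-4}\log\frac{m}{\gamma\varepsilon}.$$

*Given $m,\gamma,\sigma,\varepsilon$, a randomized statistical query algorithm of cost polynomial in $T$, $D$, $1/\varepsilon$ and $\log(2/\sigma)$ returns, with probability at least $1-\varepsilon$, an $\varepsilon$-segmentation that distinguishes every pair of groups that is $\gamma$-separated in at least $\gamma T$ frames.*

**Partitioning the frames.** A separating direction may be visible on only about a $1/D$ fraction of the points, even after rescaling. Using it once per frame would make the number of frames grow with $D$. Instead, we repeatedly set the informative points aside and rescale the rest.

A *partition* of a frame is a finite family of nonnegative functions, called *cells*, that sum to one. The next lemma will be applied to subpopulations, so it allows arbitrary mixing weights.

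**Lemma 3** *Consider $T_0$ frames and $n\le m$ groups with arbitrary weights $\omega_j$. At cost polynomial in $T_0,m,D,1/\gamma$ and $\log(2/\sigma)$, one can construct a partition of each frame with the following property. Apart from at most $m$ exceptional frames, whenever a frame $\gamma$-separates groups $j,l$ with $\omega_j,\omega_l\ge1/(2m)$, its cells satisfy*

$$\sum_a\big(|E_ja-Ea|+|E_la-Ea|\big)\ge\Delta:=\frac{\gamma}{1280m}. \tag{8}$$

*Proof.* Expectations and profiles are taken with the weights $\omega$. Use (4) with $\beta=\gamma/32$, and put

$$R=\beta/\lambda=4k_0,\qquad \eta=\frac{\lambda}{20000\,m^4D}.$$

We process the frames in order, performing $R$ rounds in each. Let $Y$ be the vector consisting of the constant $1$ and all entries of the matrices $G$ used in the rounds of earlier frames. Pad it with zeros so that its length $K$ is at least $m$. Its entries lie in $[-1,1]$, and $K\le m+T_0RD^2$.

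*One round.* Estimate $EG$ within $\lambda/(80m)$, and stretch and re-estimate until $\hat G\succeq\lambda I$. The weight discarded by each stretch becomes a cell. Let $U=\{u:u^\top\hat Gu=1\}$. For $u\in U$,

$$\|u\|^2\le1/\lambda,\qquad |E[u^\top Gu]-1|\le1/(80m). \tag{9}$$

Define $p_u=[u^\top Gu-1]$, and let $V$ be the matrix whose rows are the profiles of the entries of $Y$. By (3),

$$Vp_u=E\big[Y\,u^\top(G-\hat G)u\big]=M(uu^\top),$$

where $M(X)=E[Y\langle G-\hat G,X\rangle]$. This linear map factors through $V$, so it has rank at most $m$. Estimate it and take a best rank-$m$ approximation $\hat M$, accurately enough that $\|\hat M-M\|\le\eta\lambda$. Then $y(u)=\hat M(uu^\top)$ satisfies $\|y(u)-Vp_u\|\le\eta$ on $U$.

Choose an $m$-dimensional space containing the range of $\hat M$, with an orthogonal basis $v_1,\dots,v_m$ of vectors of length $\eta$. While replacing some $v_i$ by some $y(u)$ more than doubles the absolute determinant, make that replacement. The new determinant is a quadratic form in $u$, so each search is a generalized eigenvalue problem. Since $\|y(u)\|\le4\sqrt K$, there are at most $m\log_2(4\sqrt K/\eta)$ replacements.

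Let $u_i\in U$ be the last vector used in position $i$, chosen arbitrarily if that position was never replaced. Create the cells

$$a_i=(\lambda/m)\,u_i^\top Gu_i,\qquad i=1,\dots,m,$$

and subtract them from $r$. This is legitimate because $a_i\le r/m$. After $R$ rounds, the remaining weight $r$ is the last cell.

By (9), these subtractions remove mass at most $2\lambda R=2\beta$. Lemma 1 bounds the mass discarded by stretches by another $2\beta$. Hence $Er\ge1-\gamma/8$ throughout, and there are fewer than $k_0$ stretches.

*Exceptional frames.* At the end of the replacements, Cramer's rule expresses every $y(u)$ as $\sum_i c_iv_i$ with $|c_i|\le2$. Set $c_i=0$ in positions that were never replaced, and define

$$w=p_u-\sum_{i=1}^m c_ip_{u_i}.\qquad\text{Then}\quad\|Vw\|\le(2m+1)\eta\le3m\eta. \tag{10}$$

Call a frame exceptional if, in some round and for some $u\in U$, this residual has norm at least $\zeta=1/(30\sqrt m)$. Select one such residual $w_t$ in each exceptional frame.

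A residual is a linear combination of the profiles of $1$ and of the entries of $G$. The absolute values of its coefficients sum to at most $(2m+1)(D/\lambda+1)\le6mD/\lambda$. All these profiles are rows of $V$ in later frames. For exceptional frames $t'<t$, (10) therefore gives

$$\frac{|w_{t'}^\top w_t|}{\|w_{t'}\|\,\|w_t\|}\le\frac{18m^2D\eta}{\lambda\zeta^2}<\frac1m.$$

Any $m+1$ of these normalized vectors would have a strictly diagonally dominant Gram matrix, and would be linearly independent. They lie in $\mathbb R^n$, so at most $m$ frames are exceptional.

*The other frames.* Suppose a nonexceptional frame satisfies (2) for $j,l$. If the last cell has $E_l(1-r)>\gamma/4$, then $|E_lr-Er|\ge\gamma/8$, which proves (8).

Otherwise $E_l(1-r)\le\gamma/4$ in every round. With $h=(b^\top x)^2+\sigma^2$, condition (2) and $s\ge\sigma$ give

$$E_l[rh]\ge\tfrac74s^2+\tfrac78\sigma^2\ge\tfrac54(s^2+\sigma^2)\ge\tfrac54E_j[rh].$$

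Let $u\in U$ be proportional to $A^{-\top}b$. Then $E_l[u^\top Gu]\ge\frac54E_j[u^\top Gu]$, and consequently

$$e(u):=|E_j[u^\top Gu]-1|+|E_l[u^\top Gu]-1|\ge1/5.$$

The residual in (10) satisfies $|w_j|/\sqrt{\omega_j}\le\sqrt{2m}\,\zeta<1/20$, and likewise for $l$. Thus $e(u)\le2\sum_ie(u_i)+1/10$, so $\sum_ie(u_i)\ge1/20$.

By (9), the cells of this round contribute at least $(\lambda/m)(1/20-1/40)$ to (8). Summing over the $R$ rounds gives $\beta/(40m)=\Delta$. ∎

**Splitting the groups.** Lemma 3 compares groups with the population average. Two nearly coincident hyperplanes may still look alike until the other groups have been removed. We therefore split the population and repeat on new frames.

For a sufficiently small absolute constant $c$ and a sufficiently large $C'$, put

$$\varepsilon_0=\frac{c\,\varepsilon\gamma^4}{m^5},\qquad T_0=\Big\lceil C'm^5\gamma^{-4}\ln\frac2{\varepsilon_0}\Big\rceil,\qquad W=\sqrt{2T_0\ln(2/\varepsilon_0)}. \tag{11}$$

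We use the following theorem of Nesterov [17]. For a positive semidefinite matrix $B$, randomized rounding of a semidefinite program gives a sign vector $z$ whose expected value of $z^\top Bz$ is at least $2/\pi$ times the maximum over sign vectors. Repeating the rounding on an accurate positive semidefinite estimate of a covariance matrix implements step 2 below, with any inverse polynomial failure probability.

---

**Algorithm 1 (Segmentation by repeated splitting)**

**Initialization.** Choose $m$ disjoint blocks of $T_0$ frames uniformly at random. Create a root containing the whole population.

**At each node of depth $i<m$,** use block $i+1$, and condition all queries on reaching the node.

1. Construct the partitions of Lemma 3.
2. Find signs $z_{t,a}$ such that $Z=\sum_t\sum_az_{t,a}\,a(x(t))$ has variance at least $0.6$ times the maximum over signs, minus one.
3. For each multiple $\theta$ of $W$ in $[-T_0,T_0]$, estimate $P(|Z-\theta|\le2W)$, $P(Z>\theta)$ and $P(Z\le\theta)$ within $1/(32m)$.
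4. If for some $\theta$ the first estimate is at most $1/(8m)$ and the other two are at least $1/(8m)$, split according to $Z>\theta$. Otherwise make the node a leaf.

**Output** the rule that assigns each trajectory to its leaf.

---

*Proof of Theorem 2.* By Hoeffding's inequality for sampling without replacement, every pair in the statement is separated in at least $\gamma T_0/2$ frames of every block, except with probability $m^3e^{-\gamma^2T_0/2}\le\varepsilon/2$. Assume this event and the success of every use of step 2.

We show inductively that each node has a nonempty set of *resident* groups, and that a split partitions this set between the children. We also show that a resident of a node at depth $i$ reaches it with probability at least $1-i\varepsilon_0$. All groups are residents of the root.

These properties imply that a node has probability at least $1/(2m)$, so conditional queries can be answered at polynomial cost. Within the node, each resident has weight at least $1/(2m)$, and the nonresidents have total weight at most $2m^2\varepsilon_0$.

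Reaching the node depends only on previously used blocks. Given the label, the frames of the current block therefore keep their laws and their independence. Each contributes a number in $[-1,1]$ to $Z$, so Hoeffding's inequality gives

$$P_j(|Z-E_jZ|>W)\le\varepsilon_0\quad\text{for every }j. \tag{12}$$

*Every split respects the groups.* An accepted threshold has $P(|Z-\theta|\le2W)\le5/(32m)$. If a resident mean were within $W$ of $\theta$, this probability would be at least $(1-\varepsilon_0)/(2m)$. So there is no such mean, and each resident falls on the side of its mean with probability at least $1-\varepsilon_0$.

Each side has probability at least $3/(32m)>\varepsilon_0+2m^2\varepsilon_0$, so each receives a resident. This proves the induction. The tree has at most $n$ leaves and depth at most $n-1$, and its output is an $m\varepsilon_0$-segmentation.

*A separated pair forces a split.* Suppose two residents form a pair as in the statement. At least $\gamma T_0/2-m\ge\gamma T_0/4$ nonexceptional frames separate them. By (8), one of them, say $j$, satisfies

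$$\sum_t\sum_a|E_ja-Ea|\ge\Gamma:=\Delta\gamma T_0/8.$$

Choosing the signs of these differences gives variance at least $\omega_j\Gamma^2\ge\Gamma^2/(2m)$. Hence step 2 finds $Z$ with variance at least $\Gamma^2/(4m)$.

Let $L$ be the distance between the largest and smallest resident means of this $Z$. Bounding the variance by the second moment about one resident mean gives

$$\frac{\Gamma^2}{4m}\le T_0+L^2+8m^2\varepsilon_0T_0^2.$$

By (11), the first and last terms on the right are each at most $\Gamma^2/(16m)$. It follows that $L^2\ge\Gamma^2/(8m)\ge(8mW)^2$.

Two consecutive resident means are thus at least $8W$ apart. Between them lies a multiple $\theta$ of $W$ at distance more than $3W$ from every resident mean. By (12), its window has probability at most $\varepsilon_0+2m^2\varepsilon_0$, and each side has probability at least $(1-\varepsilon_0)/(2m)$. This threshold passes step 4. Therefore no leaf has such a pair among its residents. ∎

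**Tracking the normals.** Suppose all pairs are separated as in Theorem 2. Replacing $\varepsilon$ by $\varepsilon/(N+1)$ gives a rule that segments $N$ further trajectories without any mistake, with probability at least $1-\varepsilon$. The number of frames grows only logarithmically in $N$. For noiseless data, one singular value decomposition per group then gives its exact normal in every frame in which its points span the hyperplane, at any speed of motion.

**Dependent frames.** Let $\tau$ be the tolerance used by either algorithm. It suffices that each group's joint law be within total variation $\tau/4$ of the product of its marginals. Queries then change by at most $\tau/2$, and classification errors by at most $\tau/4$.

For example, let each group follow a possibly time-varying Markov chain that contracts total variation by a factor of two in every $S$ steps. Keeping one frame in every $S\lceil\log_2(4T/\tau)\rceil$ meets the requirement. Conditions (1) and (2) then refer to the retained frames.

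## 5 A lower bound for $n-1$ frames

The proof of Theorem 1 may spend $n-1$ frames collecting teachers. We now show that this cannot be avoided. The construction rests on one observation: $n-1$ independent coins remain independent when we condition on the position of the first success. A mixture of $n$ groups can therefore have no dependence at all between its frames.

**Theorem 3** *Fix integers $n\ge2$ and $a\ge1$, and $0<\delta\le1/2$. For infinitely many $D$ there is a random instance with $n$ groups, $T=n-1$, $m=3n$ and $\log(1/\sigma)=O(\log D)$, with the following properties.*

1. *In every frame, group $n$ lies exactly on a hyperplane and is $\delta$-isolated.*
2. *For a suitable valid oracle, any algorithm making at most $D^a$ queries of tolerance at least $D^{-a}$ has probability $o(1)$ of returning a $1/3$-segmentation that distinguishes group $n$ from any other group.*

*Proof.* Put $k=25a^2n$ and let $d\to\infty$. Implied constants may depend on $n,a,\delta$.

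*A quadrature with few heavy nodes.* Let $\nu$ be the law of one coordinate of a uniform point on $\mathbb S^{d-1}$. Let $\tilde\nu$ be its $k$-node Gauss quadrature, which is a probability measure with the same moments as $\nu$ up to degree $2k-1$.

After multiplication by $\sqrt d$, the moments of $\nu$ converge to Gaussian moments, so the nodes converge to the zeros of the Hermite polynomial $He_k$. The function $He_k(z)e^{-z^2/4}$ solves $f''+(k+\frac12-z^2/4)f=0$. By Sturm's comparison theorem, its zeros are at least $\pi/\sqrt{k+1/2}$ apart. For large $d$, the nodes are therefore $O(d^{-1/2})$ and at least $1/\sqrt{kd}$ apart.

Let $\alpha_1,\dots,\alpha_p$ be the nodes in $[-\sqrt{n/d},\sqrt{n/d}]$. The spacing gives $p\le3\sqrt{nk}=15an$. By Chebyshev's inequality, these nodes carry mass at least $1-1/n$. If $\nu_0$ is $\tilde\nu$ conditioned on them, we can write

$$\tilde\nu=(1-1/n)\,\nu_0+(1/n)\,\nu_1 \tag{13}$$

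for a probability measure $\nu_1$ on the nodes.

*The instance.* In each of the $n-1$ frames, toss an independent coin with success probability $1/n$. Draw $c_t^0$ from $\nu_1$ on success and from $\nu_0$ otherwise. Let $J$ be the frame of the first success, with $J=n$ if there is none.

Every label has probability at least $1/(en)>1/(3n)$. The $c_t^0$ are independent given $J$. By (13), they are also independent unconditionally, each with law $\tilde\nu$. Put

$$\xi=d^{-k},\qquad c_t=c_t^0+\xi\,\mathbf 1\{J\ne n\}.$$

The instance is specified by independent uniform vectors $v_1,\dots,v_T\in\mathbb S^{d-1}$, shared by all trajectories. Draw $y(t)$ uniformly from $\{y\in\mathbb S^{d-1}:v_t^\top y=c_t\}$, independently in each frame, and set

$$x(t)=2^{-p/2}(1,y(t))^{\otimes p},\qquad b(t)=\bigotimes_{i=1}^p\frac{(-\alpha_i,v_t)}{\sqrt{1+\alpha_i^2}}.$$

These are unit vectors in dimension $D=(d+1)^p$, and

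$$b(t)^\top x(t)=\prod_{i=1}^p\frac{c_t-\alpha_i}{\sqrt{2(1+\alpha_i^2)}}.$$

This product vanishes for group $n$. For every other group its absolute value is at least $(\xi/2)^p$. Thus (1) holds with $s=\sigma=\delta(\xi/2)^p$, which proves the first claim.

*Spherical averages.* Let $Q_\ell$ be the orthogonal polynomial of degree $\ell$ for $\nu$, normalized by $Q_\ell(1)=1$. We use two classical identities [21]. First, the average of a spherical harmonic $f$ of degree $\ell$ over $\{y:v^\top y=c\}$ is $Q_\ell(c)f(v)$. Second,

$$Q_\ell(c)=E\big(c+\mathrm i\sqrt{1-c^2}\,\chi\big)^\ell,$$

where $\chi$ is one coordinate of a uniform point on $\mathbb S^{d-2}$.

The quantity inside the power has squared modulus at most $\min\{1,c^2+\chi^2\}$. Hence $|Q_\ell|\le1$ on $[-1,1]$. Moreover, for all values of $c_t$ in our construction and uniformly in $\ell$,

$$|Q_\ell(c_t)|=O\big(d^{-\min\{\ell,2k\}/2}\big). \tag{14}$$

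Write $E^v$ for expectation in the instance $v=(v_t)$, and $E^0$ for expectation when the $y(t)$ are independent and uniform. Expanding a bounded function $h$ in products of spherical harmonics gives

$$\mathbb E_v\,(E^vh-E^0h)^2\le\sup_{\ell\ne0}\Big(E\prod_{t=1}^TQ_{\ell_t}(c_t)\Big)^2E^0h^2. \tag{15}$$

The same inequality holds for each group, with the law of $(c_t)$ conditioned on that group.

*Queries reveal nothing.* If some $\ell_t\ge2k$, the expectation inside the supremum is $O(d^{-k})$ by (14). If all $\ell_t<2k$ and $\ell\ne0$, independence and exactness of the quadrature give

$$E\prod_tQ_{\ell_t}(c_t^0)=0.$$

Markov's polynomial inequality gives $|Q_\ell'|\le\ell^2$ on $[-1,1]$, so replacing $c_t^0$ by $c_t$ changes this expectation by at most $4k^2T\xi$. The right side of (15) is therefore $O(d^{-2k})$ for every query.

Let the oracle answer $E^0h$ whenever this is valid, and answer exactly otherwise. Fix the algorithm's random choices, and consider the run in which every answer is $E^0h$. Its queries and its output $F$ do not depend on $v$. By Chebyshev's inequality and a union bound, the actual run differs from this one with probability

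$$O(D^{3a}d^{-2k})=o(1),$$

because $3ap\le45a^2n<2k$.

Finally, apply (15) to each group $j$ and each indicator $\mathbf 1\{F=z\}$. By (14), the supremum is $O(1/d)$. Summing over $z$ gives

$$\mathbb E_v\sum_z\big(P^v_j(F=z)-P^0(F=z)\big)^2=O(1/d).$$

With probability $1-o(1)$, any two groups thus assign probabilities within $1/5$ of each other to every value of $F$. A $1/3$-segmentation that distinguished them would give a difference of at least $1/3$. ∎

The obstruction is computational. The law of a single frame determines $v_t$ up to sign, since it is the only direction in which $y(t)$ has atoms. Also, $\delta$-isolation implies (2) with $\gamma=1/4$ when $\delta\le1/2$. Hence the guarantee of Theorem 2 requires $\Omega(m)$ frames for any statistical query algorithm of polynomial cost.

## 6 Conclusions

When frames are independent given the label, separated moving hyperplanes can be segmented in time polynomial in both the dimension and the inverse of the smallest group probability. No bound on speed or conditioning is needed, and small separations enter the cost only through their logarithm. For a fixed number $n$ of groups, $n$ frames are sufficient to extract a hyperplane group from arbitrary companions in polynomial time, and they are necessary for statistical query algorithms.

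Three limitations remain. We have not closed the gap between $\Omega(m)$ and $O(m^6\log m)$ frames for fully polynomial algorithms. The lower bound uses companion groups that are not isolated, so fewer frames may suffice when every group has its own hyperplane. Finally, the results need trajectories that lose memory within their groups, which excludes the rigidly rotating point cloud in the synthetic experiment of [1].
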